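# Concave Bandits in $d$ Dimensions: The Range of the Rewards Costs Only an Additive Logarithm

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In a concave bandit problem the arms are the points of a convex body $K\subset\mathbb R^d$, and their expected rewards form an unknown concave function $f$. The task is to find an $\varepsilon$-optimal arm with probability $1-\delta$.

Szögi [1] studies $K=[0,1]$ with unit noise. Unlike most of the literature, that work does not assume that the values of $f$ are comparable to the noise. One of its algorithms needs no bound on $f$, but has no stated sample complexity. For a known Lipschitz constant $L$ it proves the bound
$$\mathcal O\big(\varepsilon^{-2}(\log^2(L/\varepsilon)+\log(L/\varepsilon)\log(1/\delta))\big).$$
Here the cost of searching through scales multiplies the cost of averaging the noise.

We show that the two costs can be paid separately, in every dimension. Suppose that the noise is 1-subgaussian, the range of $f$ is at most $L\ge2$, and $\varepsilon\le\log^{-2}(ed)$. Then an algorithm that does not know $L$ succeeds, with probability $1-\delta$, within
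$$\mathcal O\left(d^2\log L+\frac{d^2}{\varepsilon^2}\Big(d\log(2d)+\log\frac1\delta\Big)\right)$$
samples. For small $\varepsilon$ and $\delta$ this is optimal in each fixed dimension. For $\varepsilon\le1/(128d)$ and $\delta\le(8d)^{-d}$ it is also optimal in $d$, apart from a factor $\log(2d)$ in the first term. Only samples are counted, and the algorithm is not computationally efficient.

**Earlier work.** The sharpest known bounds concern $f$ with values in $[0,1]$. Rescaling them to range $L$ multiplies them by $L^2$.

- For $d=1$, Carpentier et al. [2] use $\mathcal O(\varepsilon^{-2}\log(1/\delta)(\log\log(1/\delta))^4)$ samples.
- Following [3], He and Zhang [4] prove a regret bound that gives $d^2\varepsilon^{-2}(d+\log(1/\delta))$ samples up to logarithmic factors. They also prove a regret lower bound of order $d\sqrt{T\log(1/\delta)}$ for long horizons $T$. This is the closest result to ours.
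- At constant confidence the exponent of $d$ lies between $5/2$ and $2+1/\sqrt2$ [5], [6]. We do not improve that exponent.

Methods that tolerate a large range, such as [7], have a higher power of $d$ and multiplicative logarithms. With exact values, Protasov [8] uses $\mathcal O(d^2\log d\,\log(L/\varepsilon))$ evaluations, and nearly quadratic lower bounds appear in [9], [10].

**Method.** We first locate the near-optimal arms up to a polynomial factor in $d$. The cuts come from finite differences at random points, as in [11], with a step length that adapts to arbitrarily steep functions. Confidence is allocated by scale, as in [2].

The function can still be arbitrarily steep on the remaining set. We therefore work with the bounded function $e^f$, estimated by multilevel randomization [12]. Mixtures of such functions are not concave, so the exploratory distributions of [13], [14] do not apply. We construct one from the ground state of a Schrödinger operator, in coordinates chosen by minimizing its energy. This choice is analogous to the minimal surface area position in [14] and to the Faber–Krahn position of a convex body. Exploration by optimization [15], [16] then turns the distribution into an algorithm.

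## II. Concave Bandits

**Assumption 1.** *The arms are the points of a known convex body $K\subset\mathbb R^d$. Their expectations are given by an unknown concave function $f:K\to\mathbb R$.*

**Assumption 2.** *Each pull of arm $x$ returns a fresh sample from a 1-subgaussian distribution with mean $f(x)$.*

The number $f^*=\sup f$ is finite. The *gap* of $x$ is $f^*-f(x)$, and $A(\gamma)$ is the convex set of *$\gamma$-optimal* arms, those with gap at most $\gamma$. The *range* of $f$ is $\sup f-\inf f$.

Throughout,
$$n=d+1,\qquad D=100d.$$
The letters $c,C$ denote positive universal constants, $B(x,r)$ is a closed Euclidean ball, and $|P|$ is the volume of $P$.

**Definition 1.** *$N(K,L,\varepsilon,\delta)$ is the least $T$ for which some algorithm takes at most $T$ samples and returns an $\varepsilon$-optimal arm with probability at least $1-\delta$, whenever Assumptions 1–2 hold and the range of $f$ is at most $L$.*

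Let $K_{1/2}$ be $K$ shrunk by a factor $1/2$ about its centroid. Every concave $f:K\to\mathbb R$ has finite range on $K_{1/2}$.

**Theorem 1.** *Let $0<\varepsilon\le\log^{-2}(ed)$ and $0<\delta\le1/2$. Under Assumptions 1–2, let $L\ge2$ bound the range of $f$ on $K_{1/2}$. With probability at least $1-\delta$, Algorithm 3, which is given only $K,\varepsilon,\delta$, returns an $\varepsilon$-optimal arm after at most*
$$Cd^2\left(\log L+\frac{d\log(2d)+\log(1/\delta)}{\varepsilon^2}\right)$$
*samples. In particular, this number bounds $N(K,L,\varepsilon,\delta)$.*

**Theorem 2.** *For every convex body $K\subset\mathbb R^d$, $0<\varepsilon\le1$, $0<\delta\le1/8$ and $L\ge\max\{2,128d\varepsilon\}$,*
$$N(K,L,\varepsilon,\delta)\ge cd^2\left(\frac{\log L}{\log(2d)}+\frac{\log(1/\delta)}{\varepsilon^2}\right).$$

**Corollary 1.** *Let $L\ge2$, $\varepsilon\le1/(128d)$ and $\delta\le1/8$.*

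*(a) For fixed $d$, $N=\Theta(\log L+\varepsilon^{-2}\log(1/\delta))$.*

*(b) If $\delta\le(8d)^{-d}$ and $\log L\le\varepsilon^{-2}\log(1/\delta)$, then $N=\Theta(d^2\varepsilon^{-2}\log(1/\delta))$ with universal constants.*

## III. Tools from Probability, Geometry and Analysis

**Statement 1** ([17]). *The mean of $N$ samples of an arm has error greater than $\xi$ with probability at most $2e^{-N\xi^2/2}$. Its variance is at most $1/N$, and its fourth central moment is at most $C/N^2$.*

We also use the binomial bound: among $m$ independent events of probability at most $p$, at least $k$ occur with probability at most $(emp/k)^k$.

**Statement 2** ([18], [19]). *Every convex body $P\subset\mathbb R^d$ has affine coordinates in which its centroid is $0$ and $B(0,1)\subset P\subset B(0,d)$. A half-space whose boundary contains the centroid contains at most a fraction $1-1/e$ of the volume of $P$.*

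We call these coordinates *normal position*. In normal position, a hyperplane section of area $a$ spans two cones in $P$ of total volume at least $2a/d$. Hence a slab of width $2/D$ contains at most $|P|/100$, and
$$|\{x\in P:\langle v,x\rangle\ge-2/D\}|\le0.65|P|\qquad\text{for }|v|=1.\tag{1}$$
Shrinking $A(b)$ towards arms whose gaps tend to zero gives
$$|A(a)|\ge(a/b)^d|A(b)|\qquad\text{for }0<a\le b.\tag{2}$$

**Statement 3** (a consequence of Helly's theorem). *Every list of $m$ points in $\mathbb R^k$ has a centerpoint: a point in the convex hull of every sublist that omits fewer than $m/(k+1)$ entries.*

**Statement 4** ([20, Ch. XIII], with interior estimates from [21]). *Let $F$ be the sum of a positive definite quadratic form and a bounded Lipschitz function on $\mathbb R^n$. Then $\int(|\nabla\psi|^2+F\psi^2)$ attains its minimum $E$ over $\|\psi\|_2=1$ at a positive function $\psi\in C^2\cap H^3_{\rm loc}$. This function satisfies $\Delta\psi=(F-E)\psi$, and it decays exponentially together with its first two derivatives.*

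## IV. Locating the Near-Optimal Arms

Algorithm 1 works through levels $j=J,J-1,\dots,0$, with parameters
$$\gamma_j=2^jD^{24}\varepsilon,\qquad \xi_j=D^{-22}\gamma_j,\qquad \lambda_j=\log(2^jD/\delta),$$
$$N_j=\lceil8\xi_j^{-2}\log D\rceil,\qquad m_j=\lceil40D\lambda_j/(N_j\xi_j^2)\rceil.$$
It keeps a convex body $P\subset K$ and a number $b$. Its intended invariant is
$$A(\varepsilon)\subset P,\qquad f^*\le b\le f^*+\gamma_j.\tag{3}$$

A *trial* at level $j$ is carried out with $P$ in normal position. Write $\gamma=\gamma_j$, $\xi=\xi_j$ and $G=D^{-2}\gamma$. Within a trial, each $\hat f$ is a mean of $N_j$ fresh samples.

1. Draw $z$ uniformly from $[-D^{-2},D^{-2}]^d$ and compute $\hat f(z)$.
2. Set $s=D^{-15}/\max\{1,(b-\hat f(z))/(2\gamma)\}$ and form the intervals
$$I_i=\left[\frac{\hat f(z+se_i)-\hat f(z)-2\xi}{s},\ \frac{\hat f(z)-\hat f(z-se_i)+2\xi}{s}\right],\quad i=1,\dots,d.$$
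Let $\hat g$ be the vector of their midpoints and $\Delta$ their largest length.
3. If $\Delta>D^{-3}\max\{|\hat g|,G\}$, report nothing.
4. Otherwise, if $|\hat g|>G$, report the half-space $\{x:\langle\hat g,x-z\rangle\ge-|\hat g|/D\}$. If $|\hat g|\le G$, report the pair $(z,\hat f(z))$.

**Algorithm 1**

*Input:* $K,\varepsilon,\delta$. *Output:* a convex body $P$ and a ball $B_0$.

1. Put $P=K$ in normal position. Estimate $f$ at $0$ and at the points $\pm e_i/2$ to within $1$, with total failure probability at most $\delta/2$. Let $\Lambda=2+\max_{i,\pm}|\hat f(\pm e_i/2)-\hat f(0)|$.
2. Let $J\ge0$ be least with $\gamma_J\ge Dd\Lambda$. Set $j=J$ and $b=\hat f(0)+\gamma_J/2$.
3. Repeatedly run a *batch* of $m_j$ independent trials.
   - If at least $m_j/4$ half-spaces are reported, make a *cut*. That is, replace $P$ by the convex hull of those points of $P$ that lie in at least a fraction $1-4/D$ of the reported half-spaces. Abort if this hull has empty interior.
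   - Otherwise, if at least $m_j/4$ pairs are reported, take their centerpoint $(z,v)$ and set $b=v+\gamma_j/4$. If $j=0$, return $P$ and $B_0=B(z,D^{-16})$. If $j>0$, decrease $j$ by one.

**Theorem 3.** *Let $\varepsilon\le1$ and $\delta\le1/2$, and let $L$ be as in Theorem 1. Under Assumptions 1–2, with probability at least $1-\delta$, Algorithm 1 returns $P\supset A(\varepsilon)$ and $B_0\subset P\cap A(D^{24}\varepsilon)$ after at most*
$$C\big(d^2\log(DL/\varepsilon)+(d+\varepsilon^{-2})\log(1/\delta)\big)$$
*samples.*

Put $\varphi=1+(f^*-f)/\gamma$, which is convex and at least $1$. Call $z$ *regular* if $f$ is differentiable at $z$ and, for all $i$ and all $0<s\le4D^{-15}/\varphi(z)$,
$$\frac{2f(z)-f(z+se_i)-f(z-se_i)}{s}\le2D^{-7}(\gamma+|\nabla f(z)|).\tag{4}$$

**Lemma 1.** *The point $z$ of a trial is irregular with probability at most $1/100$.*

*Proof.* Fix $i$ and all other coordinates. Regard $\varphi$ as a function of $z_i\in[-1/2,1/2]$, with right derivative $\varphi'$. Since $1/\varphi$ is unimodal with values in $(0,1]$, we have $\int|\varphi'|/\varphi^2\le2$. So $|\varphi'|\le D^4\varphi^2$ outside an exceptional set of length $2D^{-4}$. Outside that set,
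$$e^{|\operatorname{arsinh}\varphi'|}\le1+2|\varphi'|\le3D^4\varphi^2.$$

Let $\alpha=D^{-7}$, and split the segment into the intervals
$$T_l=\{l\alpha\le\operatorname{arsinh}\varphi'<(l+1)\alpha\},\qquad l\in\mathbb Z.$$
At a nonexceptional point of $T_l$, the steps allowed in (4) are at most $s_l=7D^{-13}e^{-(|l|-1)\alpha/2}$. Discard the points of each $T_l$ within $s_l$ of its ends. Their total length is at most $2\sum_ls_l\le70D^{-13}/\alpha\le D^{-4}$.

At every remaining point, $[z_i-s,z_i+s]$ lies in a single $T_l$. There $\varphi'$ varies by at most $2\alpha(1+|\varphi'(z_i)|)$, which gives (4). Since $f$ is differentiable almost everywhere, the probability of irregularity is at most $d\cdot3D^{-4}/(2D^{-2})\le1/100$. □

Call a trial *accurate* if all its estimates have error at most $\xi$.

**Lemma 2.** *Suppose that (3) holds and a trial is accurate.*

*(a) If $z$ is regular, the trial makes a report.*

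*(b) A reported half-space contains $A(\varepsilon)$.*

*(c) A reported pair $(z,v)$ satisfies $B(z,D^{-16})\subset P\cap A(\gamma/8)$ and $|v-f^*|\le\gamma/8$.*

*Proof.* Let $g$ be a supergradient of $f$ at $z$. Concavity gives $g_i\in I_i$, so $|g-\hat g|\le\sqrt d\,\Delta$. As $\sup_Pf=f^*$, we also have $f^*-f(z)\le2d|g|$.

(a) Write $\varphi=\varphi(z)$ and $M=\max\{|g|,G\}$. The last inequality implies $M\ge G\varphi/2$. By (3),
$$\gamma(\varphi-1)-\xi\le b-\hat f(z)\le\gamma\varphi+\xi,$$
so $D^{-15}/\varphi\le s\le4D^{-15}/\varphi$. Therefore (4) gives
$$\Delta\le2D^{-7}(\gamma+|g|)+8\xi/s\le2D^{-4}M.$$
It follows that $M\le2\max\{|\hat g|,G\}$, and so a report is made.

(b) If $x\in P$ lies outside the half-space, then
$$f(x)-f(z)\le\langle g,x-z\rangle\le-\frac{|\hat g|}{D}+2d^{3/2}D^{-3}|\hat g|\le-\frac{G}{2D}<-\varepsilon.$$

(c) Here $|g|\le2G$, so $f^*-f(z)\le4dG\le\gamma/1000$. This proves the bound on $v$, and by (3) it forces $s=D^{-15}$. Every $I_i$ lies in $[-2G,2G]$, so $f(z\pm se_i)\ge f(z)-2Gs$. The convex hull of these $2d$ points lies in $P\cap A(\gamma/8)$ and contains $B(z,D^{-16})$. □

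*Proof of Theorem 3.* **Good events.** A trial is inaccurate with probability $p\le(4d+2)e^{-N_j\xi_j^2/2}$, so $eDp\le e^{-N_j\xi_j^2/4}$. Call a batch *corrupted* if at least $m_j/D$ of its trials are inaccurate. This has probability at most $(eDp)^{m_j/D}\le e^{-10\lambda_j}$.

By Lemma 1, $\exp(\#\text{irregular trials}-\#\text{trials}/6)$ is a supermartingale. By the maximal inequality and a union bound, the following all hold with probability at least $1-\delta$:

- The initial estimates have error at most $1$.
- At each level $j$, none of the first $\lfloor e^{3\lambda_j}\rfloor$ batches is corrupted.
- For all $j$ and $t$, at most $t/6+\lambda_j$ of the first $t$ trials at level $j$ are irregular.
- For all $t$, at most $t/6+\lambda_0$ of the first $t$ trials overall are irregular.

Assume these events.

**Correctness.** Every supergradient at the initial origin has coordinates of size at most $2\Lambda$. Hence $f^*-f(0)\le2\Lambda d^{3/2}\le\gamma_J/50$, and (3) holds initially. Also, the convex hull of the points $\pm e_i/2$ lies in $A(\gamma_J)$.

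Consider an uncorrupted batch that is *decisive*, meaning that one of the two rules in step 3 applies. The fraction of inaccurate reports among those used is less than $4/D<1/(d+2)$.

After a cut, (3) still holds by Lemma 2(b). By Carathéodory's theorem, every point of the new body lies in at least a fraction $1-4n/D\ge0.92$ of the half-spaces. By (1), the volume is multiplied by at most $0.65/0.92<3/4$.

If the second rule applies, the conditions in Lemma 2(c) hold for the centerpoint, because they define a convex set of pairs. This gives (3) at the next level, and it gives the required output when $j=0$.

**Number of batches.** On entering level $j$, the set $A(\gamma_j)$ contains a ball of radius $D^{-16}$, while $P\subset B(0,d)$. By (2), $|P|\le(2^jD^{41})^d|A(\varepsilon)|$. So at most $4d\log(2^jD^{41})$ cuts remain. The numbers $k_j$ of decisive batches at level $j$ therefore satisfy
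$$k_j\le1+4d\log(2^jD^{41}),\qquad\sum_jk_j\le Cd(J+\log D).$$

By Lemma 2(a), more than a third of the trials in an uncorrupted, indecisive batch are irregular. Thus the numbers $t_j$ of trials satisfy
$$t_j\le2k_jm_j+6\lambda_j,\qquad\sum_jt_j\le2\sum_jk_jm_j+6\lambda_0.$$
These bounds hold up to the first corrupted batch. They allow at most $2k_j+6\lambda_j\le5D\lambda_j<\lfloor e^{3\lambda_j}\rfloor$ batches at level $j$. So no batch is corrupted, and the algorithm terminates.

**Number of samples.** We have $N_j-1\le8\xi_j^{-2}\log D$ and $m_jN_j\le1+48D\lambda_j\xi_j^{-2}$. Hence
$$\begin{aligned}\sum_jt_jN_j&\le2\sum_jk_jm_jN_j+6\lambda_0+6\sum_j\lambda_j(N_j-1)\\&\le Cd(J+\log D)+6\lambda_0+C\sum_{j\ge0}dD(j+\log D)\lambda_j\xi_j^{-2}.\end{aligned}$$
Each trial uses $2d+1$ estimates. Substituting $\xi_j=2^jD^2\varepsilon$ and $2^J\le(L+4)/\varepsilon$ gives the stated bound, which also covers the $Cd\log(2d/\delta)$ initial samples. □

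## V. A Sampling Distribution from a Ground State

Fix a ball $B(x_0,r)\subset B(0,1)$ and $0<\varepsilon\le1$ with $\varepsilon\log(n/r^2)\le1$. Put
$$\theta=2^{-14}\varepsilon,\qquad\sigma=\theta/(7n).$$

**Definition 2.** *A profile is a $(d/r)$-Lipschitz function $\mathbb R^d\to[0,1]$ that vanishes outside $B(0,1)$. For $y\in B(0,1)$, let $\mathcal H_y$ consist of the pairs of profiles $(h,k)$ such that $h\ge1/2$ on $B(x_0,r)$ and*
$$h(x+\lambda(y-x))-h(x)\ge\lambda\big(\varepsilon(h(x)-k(x))_+-\theta\big)\tag{5}$$
*for all $x\in\mathbb R^d$ and $\lambda\in[0,1]$.*

The set $\mathcal H_y$ is convex and compact in the uniform norm. In the application, $h$ is a local average of $e^f$, and $k$ is a local average of the indicator of $A(\varepsilon)$. The next theorem gives one distribution that either distinguishes $h$ from a reference function or finds good arms.

**Theorem 4.** *Let $\bar h$ be a profile with $\bar h\ge1/2$ on $B(x_0,r)$. There is a probability measure $w$ on $\mathbb R^d$ such that, for every $y\in B(0,1)$ and every $(h,k)\in\mathcal H_y$,*
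$$\|h-\bar h\|_{L^2(w)}\le\sigma\quad\Longrightarrow\quad\int k\,dw\ge\frac14.$$

**Lemma 3.** *Let $U:\mathbb R^n\to\mathbb R$ be bounded and Lipschitz. There is an absolutely continuous probability measure $\nu$, with expectation $\mathbb E$ and finite second moment, having the following properties.*

*(a) $2n\,\mathbb E|z|^2=2n+\mathbb E\langle z,\nabla U\rangle$.*

*(b) For every cube $Q$ of side $s$,*
$$\mathbb EU\ge\min_QU-n\max_Q|z|^2-n-2n\log(\pi/s).$$

*(c) For every $u\ne0$ there is a measurable weight $\chi$ with values in $[1,3]$ such that*
$$\mathbb E\big[\chi\,\partial_u(n|z|^2-V)\big]\ge0$$
*for all bounded Lipschitz $V$ with $\|V-U\|_{L^2(\nu)}\le1/7$.*

*Proof.* Put $F=n|z|^2-U$. For positive definite $\Sigma$ and $\|\psi\|_2=1$, define
$$\mathcal E(\Sigma,\psi)=\int\big(\langle\Sigma\nabla\psi,\nabla\psi\rangle+F\psi^2\big)-\log\det\Sigma.$$
Let $a_i$ be the eigenvalues of $\Sigma$. In an eigenbasis, the harmonic oscillator inequality reads $\int(a_i(\partial_i\psi)^2+nz_i^2\psi^2)\ge\sqrt{na_i}$. Hence
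$$\mathcal E(\Sigma,\psi)\ge\sum_i(\sqrt{na_i}-\log a_i)-\int U\psi^2.\tag{6}$$
Each summand is positive and tends to infinity as $a_i\to0$ or $a_i\to\infty$.

For fixed $\Sigma$, the minimum over $\psi$ exists by Statement 4 after a linear change of variables. This minimum is continuous in $\Sigma$, being a finite concave function minus $\log\det\Sigma$. So a joint minimizer $(\Sigma,\psi)$ exists. Let $\nu$ have density $\psi^2$. Differentiating in $\Sigma$ gives
$$\int\nabla\psi\nabla\psi^{\mathsf T}=\Sigma^{-1}.\tag{7}$$

(a) Replace $(\Sigma,\psi)$ by $(\lambda^2\Sigma,\lambda^{-n/2}\psi(\cdot/\lambda))$. The energy becomes a constant plus $\mathbb EF(\lambda z)-2n\log\lambda$. Its derivative vanishes at $\lambda=1$.

(b) Compare the minimizer with the matrix $(s/\pi)^2I$ and the normalized product of cosines supported on $Q$. Their energy is at most $n+\max_QF+2n\log(\pi/s)$. By (6), the minimum energy is at least $-\mathbb EU$.

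(c) Change coordinates linearly so that $\Sigma=I$, and rescale $u$ to unit length. A subscript $u$ denotes the derivative along $u$. Set
$$S=-\psi_u/\psi,\qquad\chi=2+\frac2\pi\arctan S,\qquad\chi'=\frac{2}{\pi(1+S^2)}.$$
The vector field $\psi^2\nabla S=\psi_u\nabla\psi-\psi\nabla\psi_u$ decays exponentially, so the integrations by parts below have no boundary terms. By (7),
$$\mathbb ES^2=1,\qquad\mathbb ES_u=\int(\psi_u^2-\psi\psi_{uu})=2.$$

Differentiating $\Delta\psi=(F-E)\psi$ gives $\operatorname{div}(\psi^2\nabla S)=-F_u\psi^2$. Multiplying by $\chi$ and integrating,
$$\mathbb E[\chi F_u]=\mathbb E[\chi'|\nabla S|^2]\ge\mathbb E[\chi'S_u^2]=:q.$$
In particular $q$ is finite. By the Cauchy–Schwarz inequality,
$$q\ge\frac{(\mathbb ES_u)^2}{\mathbb E[1/\chi']}=\frac4\pi>1.$$

Another integration by parts gives
$$\mathbb E[\chi(V-U)_u]=\mathbb E[(V-U)(2S\chi-\chi'S_u)]\le\frac{6+\sqrt q}{7}\le q.$$
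Since $n|z|^2-V=F-(V-U)$, the claim follows. □

*Proof of Theorem 4.* Write $z=(x,t)\in\mathbb R^d\times\mathbb R$. Let $p=x/t$ if $t>0$, and let $p$ be a fixed point outside $B(0,1)$ otherwise. Define
$$H(z)=\min\{t_+,1\}\,h(p),\qquad\bar H(z)=\min\{t_+,1\}\,\bar h(p).$$
Both functions are bounded and Lipschitz. Apply Lemma 3 to $U=(n/\theta)\bar H$, and let $w$ be the law of $p$ under $\nu$. This measure depends only on $\bar h$.

Suppose that $(h,k)\in\mathcal H_y$ and $\|h-\bar h\|_{L^2(w)}\le\sigma$. Then $V=(n/\theta)H$ is allowed in Lemma 3(c). Put $u=(y,1)$ and $\mu=\varepsilon(h(p)-k(p))_+$. By (5), $\langle\nabla h(p),y-p\rangle\ge\mu-\theta$ almost everywhere, and therefore
$$\partial_uH\ge H\,\mathbf 1_{\{t<1\}}+\frac{\mu}{\max\{t,1\}}-\theta.$$
Let $s^2=\mathbb E|z|^2$. Using $1\le\chi\le3$ and $|u|\le\sqrt2$, Lemma 3(c) gives
$$\mathbb E[H\mathbf 1_{\{t<1\}}]+\mathbb E\frac{\mu}{\max\{t,1\}}\le\theta(8.5s+3).\tag{8}$$

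We have $\langle z,\nabla\bar H\rangle=\bar H\mathbf 1_{\{t<1\}}$ and $\mathbb E|H-\bar H|\le\sigma$. So Lemma 3(a) and (8) give $2s^2\le8.5s+5.1$, whence $s\le5$. Using (8) again,
$$\mathbb E(h(p)-k(p))_+\le\nu(t>20)+\frac{20\cdot46\,\theta}{\varepsilon}\le\frac18.\tag{9}$$

Finally, take the cube of side $r/\sqrt n$ centered at $(2x_0,2)$. On this cube $t\ge3/2$, $|p-x_0|\le r$ and $|z|^2\le12$. By Lemma 3(b),
$$\mathbb Eh(p)\ge\mathbb E\bar H-\sigma\ge\frac12-\theta\big(13+\log(\pi^2n/r^2)\big)-\sigma\ge0.49.$$
Together with (9), this gives $\mathbb Ek(p)\ge1/4$. □

## VI. Arms with a Known Scale

In this section the arm set is a convex body $P$, and gaps refer to $P$. We keep the parameters of Section V.

**Assumption 3.** *We have $P\subset B(0,1/2)$ and $f\le0$ on $P$. The known ball $B(x_0,2r)$ lies in $P$, and $f\ge-1/2$ on it. The set $A(\theta)$ contains some ball of radius $2r$.*

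No lower bound on $f$ is assumed elsewhere.

Let $\rho=\sigma/10$. Choose a finite $(\rho r/d)$-net $X$ of $B(0,1)$, and an $r$-net $Y$ of $B(0,1)$ with $|Y|\le(3/r)^d$. Let $v$ be uniform on $B(0,r)$, and put
$$h(x)=\mathbb E[(e^f\mathbf 1_P)(x+v)],\qquad k(x)=\mathbb P(x+v\in A(\varepsilon)).$$
Both are profiles, since a shift by $a$ moves at most a fraction $d|a|/r$ of $B(0,r)$ outside that ball.

Some $y^*\in Y$ satisfies $B(y^*,r)\subset A(\theta)$. If $x+v\in P$, concavity and $e^a\ge1+a$ give
$$e^{f(x+\lambda(y^*-x)+v)}\ge e^{f(x+v)}\big(1+\lambda\varepsilon\mathbf 1_{\{x+v\notin A(\varepsilon)\}}-\lambda\theta\big).$$
Averaging over $v$ proves (5). Hence $(h,k)\in\mathcal H_{y^*}$.

Lemma 4 below constructs an *observation at $x$*, which estimates $h(x)$ and takes values in a finite set $O$. A *move* is a triple $(z,x,q)$. Here $z,x\in X$, and $q$ assigns to each $o\in O$ a strictly positive distribution $q_o$ on $Y$. Let $\eta=\sigma^2/(32C_0)$, where $C_0$ is the constant in Lemma 4.

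**Algorithm 2**

*Input:* $P,x_0,r,\varepsilon,\delta$. *Output:* an arm.

1. Let $\pi_1$ be uniform on $Y$, and let $T=\lceil20\eta^{-1}\log(4|Y|/\delta)\rceil$.
2. For $t=1,\dots,T$, draw a move $(z,x,q)$ from the distribution that Lemma 5 assigns to $\pi_t$. Let $p_t$ be the law of $z$. Make an observation $o$ at $x$, and set $\pi_{t+1}=q_o$.
3. Hold $n\lceil\log(4/\delta)\rceil$ independent tournaments. In each one:
   - Draw $\lceil20\log(16n)\rceil$ points $z+v$ with $z\sim T^{-1}\sum_tp_t$, replacing points outside $P$ by $x_0$.
   - Estimate their means to within $\varepsilon/2$, with total failure probability at most $1/(16n)$.
   - Keep the point with the largest estimate.
4. Return a centerpoint of the winners.

**Theorem 5.** *Let $\varepsilon\le1$, $\varepsilon\log(n/r^2)\le1$ and $\delta\le1/2$. Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 2 returns a $2\varepsilon$-optimal arm after at most $Cd^2\varepsilon^{-2}(d\log(3/r)+\log(1/\delta))$ samples.*

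**Lemma 4.** *For every $x$ one can generate an observation in a fixed finite set $O$, with mean within $\rho$ of $h(x)$ and second moment at most a universal constant $C_0\ge1$. It uses at most $C$ samples in expectation, and never more than $2/\rho$.*

*Proof.* Draw $v$, and return $0$ if $x+v\notin P$. Otherwise use the arm $x+v$ as follows.

Let $\phi(a)=e^a$ for $a\le0$ and $\phi(a)=1+a$ for $a>0$. Both $\phi$ and $\phi'$ are 1-Lipschitz. Put $I=\lceil\log_2(1/\rho)\rceil$, and draw $i\in\{1,\dots,I\}$ with probability $\beta_i$ proportional to $2^{-3i/2}$. Take $2^i$ samples. Let $R$ be the first sample, and let $a,b$ be the means of the two halves. Compute
$$\phi(R)+\frac1{\beta_i}\left[\phi\Big(\frac{a+b}2\Big)-\frac{\phi(a)+\phi(b)}2\right].$$

The expectation telescopes to the expectation of $\phi$ at a mean of $2^I$ samples. This is within $\rho/2$ of $e^{f(x+v)}$.

The bracket has absolute value at most $(a-b)^2/8$, so its second moment is at most $C4^{-i}$. Both $\sum_i4^{-i}/\beta_i$ and $\sum_i2^i\beta_i$ are bounded by universal constants. This proves the bounds on the second moment and the cost.

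Finally, clip the result to $[-4C_0/\rho,4C_0/\rho]$ and round it towards zero to a multiple of $\rho/4$. This changes the mean by at most $\rho/2$ and does not increase the second moment. □

A *model with label $y\in Y$* consists of a pair $(h,k)\in\mathcal H_y$ and distributions $(Q_x)_{x\in X}$ on $O$. Each $Q_x$ must have mean within $\rho$ of $h(x)$ and second moment at most $C_0$. The models with a given label form a compact convex set.

**Lemma 5.** *For every strictly positive distribution $\pi$ on $Y$, there is a finitely supported distribution of moves such that, for every label $y$ and every model with that label,*
$$\mathbb E_{(z,x,q)}\left[\sum_oQ_x(o)\frac{\pi(y)}{q_o(y)}-\eta k(z)\right]\le1-\frac\eta{10}.$$

*Proof.* Call the bracket the payoff. We show that against every prior on labelled models, some move has average payoff less than $1-\eta/10$. By compactness finitely many moves then suffice for all priors, and the minimax theorem gives the lemma.

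For a fixed label, the payoff is affine in the model. So we may assume that the prior has weights $\mu(y)$ and a single model $(h_y,k_y,Q^y)$ for each label in its support. Put $\bar h=\sum_y\mu(y)h_y$.

*Case 1: $\operatorname{Var}_\mu h_y(x)\le\sigma^2/2$ for every $x\in\mathbb R^d$.* Take $w$ from Theorem 4. By Markov's inequality, labels of total weight at least $1/2$ satisfy $\|h_y-\bar h\|_{L^2(w)}\le\sigma$. Hence $\int\sum_y\mu(y)k_y\,dw\ge1/8$. Some $z\in X$ therefore has $\sum_y\mu(y)k_y(z)\ge1/8-\rho>1/10$. Use this $z$, any $x$, and $q_o=\pi$.

*Case 2: the variance exceeds $\sigma^2/2$ at some point.* Let $x\in X$ be nearest to that point, and let $a_y$ be the mean of $Q_x^y$. The standard deviation of $a_y$ under $\mu$ is at least $\sigma/\sqrt2-2\rho\ge\sigma/2$.

Let $b_y=(\sqrt{Q_x^y(o)})_{o\in O}$, a unit vector. The Cauchy–Schwarz inequality gives $|a_y-a_{y'}|\le2\sqrt{C_0}\,|b_y-b_{y'}|$, so
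$$0\le\langle b_y,b_{y'}\rangle\le1-\frac{(a_y-a_{y'})^2}{8C_0}.$$
The infimum over $q$ of the averaged first term of the payoff is
$$\begin{aligned}\sum_o\Big(\sum_y\sqrt{\pi(y)\mu(y)Q_x^y(o)}\Big)^2&=\sum_{y,y'}\sqrt{\pi(y)\pi(y')\mu(y)\mu(y')}\,\langle b_y,b_{y'}\rangle\\&\le\Big(\sum_{y,y'}\mu(y)\mu(y')\langle b_y,b_{y'}\rangle^2\Big)^{1/2}\\&\le\Big(1-\frac{\sigma^2}{16C_0}\Big)^{1/2}\le1-\eta.\end{aligned}$$
The second term of the payoff is nonpositive, so a suitable move exists. □

*Proof of Theorem 5.* The true problem is a model with label $y^*$. By Lemma 5,
$$\frac{\pi_1(y^*)}{\pi_{t+1}(y^*)}\exp\left(\eta\sum_{s\le t}\Big(\frac1{10}-\int k\,dp_s\Big)\right)$$
is a nonnegative supermartingale starting at $1$. With probability at least $1-\delta/4$, it is at most $4/\delta$ at time $T$. Its first factor is at least $1/|Y|$, so on this event $T^{-1}\sum_t\int k\,dp_t\ge1/20$.

Each point drawn in step 3 is then $\varepsilon$-optimal with probability at least $1/20$. So each winner lies outside $A(2\varepsilon)$ with probability at most $1/(8n)$. By the binomial bound, the fraction of such winners is less than $1/n$, except with probability $\delta/4$. In that case the centerpoint lies in $A(2\varepsilon)$.

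By Lemma 4 and a Chernoff bound, step 2 uses at most $CT+C\rho^{-1}\log(4/\delta)$ samples, except with probability $\delta/4$. Step 3 uses at most $Cn\log^2(2n)\,\varepsilon^{-2}\log(4/\delta)$ samples. Both are within the stated bound. □

## VII. Arms with an Arbitrary Concave Structure

**Algorithm 3**

*Input:* $K,\varepsilon,\delta$. *Output:* an arm.

1. Run Algorithm 1 with confidence parameter $\delta/2$. Shrink its final coordinates by the factor $1/(2d)$. For $x\in P$, write $B_x=x+D^{-28}(B_0-x)$.
2. Put $r=D^{-46}$, $I=\lceil24\log_2D\rceil$ and $\delta'=\delta/(4I+4)$. Let $x$ be the center of $B_0$.
3. For $i=I,I-1,\dots,0$:
   - Set $M=2^i$. Estimate $f(x)$ to within $1$ with failure probability at most $\delta'$, and set $b=\hat f(x)+2M$.
   - Let $\varepsilon_i=1/(100\log D)$ if $i\ge1$, and $\varepsilon_0=\min\{\varepsilon/20,\,1/(100\log D)\}$.
   - Run Algorithm 2 on $P$ for the function $\tilde f=(f-b)/(10M)$, with parameters $r,\varepsilon_i,\delta'$ and with $x_0$ the center of $B_x$. Replace $x$ by its output.
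4. Return $x$.

*Proof of Theorem 1.* The failure probabilities sum to at most $\delta$. We check the hypotheses of each call, assuming that the earlier steps succeeded.

By Theorem 3, $\sup_Pf=f^*$ and $P\subset B(0,1/2)$. The ball $B_0$ has radius at least $D^{-17}$ and lies in $A(D^{24}\varepsilon)$. Hence $B_x\subset P$ has radius at least $2r$. By concavity, each of its points has gap at most the gap of $x$ plus $D^{-4}\varepsilon$.

We claim that $x$ is $M$-optimal at the start of each phase. This holds for $i=I$. If it holds in phase $i$, then $f^*\le b\le f^*+3M$. So $\tilde f\le0$ on $P$ and $\tilde f\ge-1/2$ on $B_x$. The rescaled samples are 1-subgaussian.

For any $x'\in A(D^{-4}\varepsilon)$, the gaps of $f$ on $B_{x'}$ are at most $2D^{-4}\varepsilon\le10M\cdot2^{-14}\varepsilon_i$. Thus Assumption 3 holds for $\tilde f$. Moreover, $\varepsilon_i\log(n/r^2)\le93\,\varepsilon_i\log D\le1$.

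By Theorem 5, the new arm has gap at most $20M\varepsilon_i$. This is at most $M/2$ for $i\ge1$, which proves the claim. For $i=0$ it is at most $\varepsilon$.

The phases use at most
$$Cd^2(\varepsilon^{-2}+\log^3D)\big(d\log D+\log(1/\delta)\big)$$
samples, and $\log^3D\le C\varepsilon^{-2}$ by assumption. Adding the bound of Theorem 3 proves the result. When $L$ is known, stopping at this budget gives the bound on $N$. □

## VIII. Lower Bounds

Theorem 2 follows from two lemmas, both with standard Gaussian noise and $\varepsilon\le1$, $\delta\le1/8$. The first is a counterpart, for the returned arm, of the regret lower bound in [4]. The second uses hidden rows in the spirit of Kerger [9], together with the classical nesting of hard functions across scales.

**Lemma 6.** *If $L\ge128d\varepsilon$, then $N(K,L,\varepsilon,\delta)\ge\dfrac{n^2}{128\varepsilon^2}\log\dfrac1{4\delta}$.*

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be barycentric coordinates for a simplex of maximal volume in $K$. Maximality gives $|\lambda_i|\le1$ on $K$. Put $v=\max\{0,-\min_i\lambda_i\}$ and $\omega=1-8nv$. For all $n^2$ ordered pairs $(i,j)$, define
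$$f_0=8\varepsilon\min\{0,\omega\},\qquad f_{ij}=8\varepsilon\min\{\lambda_i,\lambda_j,\omega\}.$$
These functions are concave and have range at most $64n\varepsilon\le L$.

They all agree where $v\ge1/(4n)$. Elsewhere $\sum_i(\lambda_i)_+\le5/4$ and
$$(f_{ij}-f_0)^2\le64\varepsilon^2\big((\lambda_i)_+(\lambda_j)_++v^2\big).$$
So at every arm, the average of $(f_{ij}-f_0)^2$ over the pairs is at most $128\varepsilon^2/n^2$. For an algorithm with $T$ samples, the chain rule bounds the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})$ by $64\varepsilon^2T/n^2$.

An $\varepsilon$-optimal arm for $f_{ij}$ has $\omega>0$, and hence $\sum_l(\lambda_l)_+<9/8$. It also has $\lambda_i,\lambda_j\ge3/8$ if $i\ne j$, and $\lambda_i\ge7/8$ if $i=j$. Thus no arm is $\varepsilon$-optimal for more than two of the $n^2\ge4$ pairs.

Let $p_{ij}$ be the probability under $f_0$ that the output is not $\varepsilon$-optimal for $f_{ij}$. The average of the $p_{ij}$ is at least $1/2$. Data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\ge p_{ij}\log(1/\delta)-\log2$. Averaging proves the lemma. □

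**Lemma 7.** *With $J=\lfloor\log L/(208\log D)\rfloor$, we have $N(K,L,\varepsilon,\delta)\ge Jd^2/16$.*

*Proof.* Assume $J\ge1$. Put $m=\lfloor(d+1)/2\rfloor$, $R=D^2$ and $\kappa=D^{-20}$. Consider the space of points $p=(x,z)\in\mathbb R^m\times\mathbb R^m$ with $\sum_ix_i=0$. Its dimension is at most $d$. By Statement 2, $K$ maps affinely onto a body in this space that lies between $B(0,R)$ and $B(0,dR)$. It suffices to construct hard functions on that body.

**One level.** Let $W$ be an $m\times m$ matrix of independent standard Gaussian entries, each conditioned to lie in $[-1,1]$. Let $w_i$ be its rows and $\bar w$ their mean. Define
$$\ell_W(p)=\max_i(x_i+\langle w_i,z\rangle)+|z|^2,\qquad v_W=-|\bar w|^2/4.$$
Then
$$\ell_W(p)-v_W=\max_i(x_i+\langle w_i-\bar w,z\rangle)+|z+\bar w/2|^2.$$
The terms in this maximum sum to zero. So $\ell_W$ has minimum $v_W$, attained at a unique point $p_W$. The same formulas show that:

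- $|\ell_W(p)|\le R(1+|p|^2)$ for all $p$;
- $\ell_W(p)-v_W\le R|p-p_W|$ if $|p-p_W|\le1$;
- $|p|\le R$ if $\ell_W(p)-v_W\le1$.

Say that $p$ *passes* if $\ell_W(p)\le v_W+2\kappa$. We claim that a point chosen deterministically after $T\le m^2/2$ exact evaluations of $\ell_W$ passes with probability at most $D^{-3}$.

Reveal the least maximizing index with each value. Each answer then imposes a linear equation on one row and a separate linear inequality on each other row. Hence the rows remain independent given the transcript.

Let $\beta$ be the conditional probability that the chosen point passes. Passing implies $|\sum_iw_i+2mz|<3m\sqrt\kappa$. By fixing the other rows, we see that each row has conditional probability at least $\beta$ of lying in some ball of radius $3m\sqrt\kappa$. The transcript therefore determines a matrix $\hat W$ with
$$\mathbb P\big(\|\hat W-W\|_F\le3m^{3/2}\sqrt\kappa\big)\ge\mathbb E\beta^m\ge(\mathbb E\beta)^m.$$

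Now fix one of the $m^T$ sequences of indices. For this sequence, $\hat W$ is computed from $T$ adaptive linear measurements of $W$. Given such measurements, an unconditioned Gaussian matrix is standard Gaussian on an affine subspace of dimension at least $m^2/2$. Conditioning the entries increases probabilities by a factor of at most $2^{m^2}$. A union bound over the sequences gives
$$(\mathbb E\beta)^m\le2^{m^2}m^T(3m^{3/2}\sqrt\kappa)^{m^2/2}\le D^{-3m^2},$$
which proves the claim.

**Nesting.** Take independent matrices $W_1,\dots,W_J$. Put $g_{J+1}=0$ and
$$g_j(p)=\max\{\ell_{W_j}(p),\ v_{W_j}+\kappa+\kappa^{10}g_{j+1}(p')\},\qquad p'=(p-p_{W_j})/\kappa^2.$$
By induction, $g_j$ is convex and $|g_j(p)|\le R(1+|p|^2)$.

If $|p|\le2R\kappa^{-2}$, then $\kappa^{10}|g_{j+1}(p')|\le10R^3\kappa^2\le\kappa/2$. If such a point does not pass level $j$, then $g_j(p)=\ell_{W_j}(p)$. If it passes, then $|p'|\le2R\kappa^{-2}$, and we continue with $p'$ at level $j+1$. So the value of $g_1$ at an arm depends only on the matrices up to the first level that the arm fails to pass.

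Suppose that $q$ minimizes $g_{j+1}$ and $|q|\le R$. Then $p=p_{W_j}+\kappa^2q$ satisfies $\ell_{W_j}(p)\le v_{W_j}+\kappa/2$, so $p$ minimizes $g_j$ and $|p|\le R$. By induction,
$$\min g_j=v_{W_j}+\kappa+\kappa^{10}\min g_{j+1}\le v_{W_j}+3\kappa/2.$$
An arm that first fails at level $j$ therefore has $g_1-\min g_1\ge\kappa^{10(j-1)}\kappa/2>\kappa^{10J}$.

Let $f=-\kappa^{-10J}g_1$. Its range is at most $D^{8+200J}\le L$, and every $\varepsilon$-optimal arm passes all levels.

**Counting.** Fix the algorithm's randomness and the noise, and count its output as one more query. Let $t_0=1$, and let $t_j$ be the index of the first query that passes levels $1,\dots,j$.

Call level $j$ *quick* if $t_j<\infty$ and $t_j-t_{j-1}\le m^2/2$. Answers before $t_{j-1}$ do not depend on $W_j$. Conditioning on $W_1,\dots,W_{j-1}$ and applying the claim, level $j$ is quick with probability at most $m^2D^{-3}\le1/100$.

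By Markov's inequality, at most half of the levels are quick with probability at least $0.98$. So some successful run has at most $J/2$ quick levels. That run takes at least $Jm^2/4\ge Jd^2/16$ samples. □

*Proof of Theorem 2.* If $J\ge1$, average the bounds of Lemmas 6 and 7. If $J=0$, then $\log L/\log(2d)\le C$, and Lemma 6 alone suffices. □

## IX. Conclusion

For concave bandits with 1-subgaussian noise and $\varepsilon\le\log^{-2}(ed)$, a range of $L$ adds only $\mathcal O(d^2\log L)$ samples to our bound, and $L$ need not be known. In the Lipschitz setting of [1], with $\varepsilon\le1$, the sample complexity becomes
$$\mathcal O\left(\log(2+L)+\frac1{\varepsilon^2}\log\frac1\delta\right).$$

On every convex body, for $L\ge2$, $\varepsilon\le1/(128d)$ and $\delta\le(8d)^{-d}$,
$$cd^2\left(\frac{\log L}{\log(2d)}+\frac{\log(1/\delta)}{\varepsilon^2}\right)\le N(K,L,\varepsilon,\delta)\le Cd^2\left(\log L+\frac{\log(1/\delta)}{\varepsilon^2}\right).$$
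This paper does not settle the factor $\log(2d)$, the optimal power of $d$ at constant confidence, or whether the upper bound can be attained in polynomial time.
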